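# Unrestricted Dynamic Backtracking for Strategies of Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic backtracking and its partial-order successors achieve completeness in polynomial space by restricting which variable may be erased at a dead end. We remove this restriction for every deterministic search strategy with polynomial memory. The strategy chooses variables and values, and at each dead end it may erase any culprit together with any other variables. A guard, whose records the strategy cannot read, decides only which of the nogoods already found are in force. The resulting search always terminates, is complete and uses polynomial space; for randomized strategies it terminates with probability 1. With $n$ variables, $d$ values and $s$ bits of strategy memory, it keeps $O(nd(s+n\log d))$ nogoods. For $n\le s\le 2^{(n-1)/4}$, we also show that guards limited to recalling stored nogoods and their consequences need $\Omega(s/\log s)$ nogoods in the worst case.

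## 1. Introduction

Suppose that we are building a timetable and find that one seminar fits nowhere. Three earlier decisions share the blame. The latest placed a large examination, and took hours of search. The earliest placed a tutorial that could go almost anywhere. We would like to move the tutorial.

Dynamic backtracking (Ginsberg, 1993) moves the examination. It preserves the decisions that had nothing to do with the difficulty, but among those that did, the *culprits*, it must erase the most recent. Ginsberg's main theorem says that this procedure terminates, is complete and needs $O(n^2d)$ space for $n$ variables with $d$ values each. His Section 7.2.1 shows that other choices of culprit can lead to an infinite loop.

Later work has relaxed the rule. McAllester (1993), Ginsberg and McAllester (1994) and Bliek (1998) allow any culprit compatible with a partial order built up during the search; that order can still leave just one choice. Bessiere et al. (2011) allow a reordering when it decreases a lexicographic measure. FLEX (Ginsberg, 2015) tolerates any restart policy in polynomial space, but steers the choice of values itself. Graph backtracking (Coutelier, Hader, & Kovács, 2026) allows an older culprit when that choice yields a new learned clause.

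Methods with still more freedom have given up something else. They accumulate nogoods without a polynomial bound, or make their free moves progressively rarer (Yokoo, 1994; Lynce & Marques-Silva, 2007). Decision repair (Jussien & Lhomme, 2002) is incomplete in general, although particular heuristics make it complete (Pralet & Verfaillie, 2005).

We could always obtain an answer by running a second, systematic search alongside the heuristic one, or by overruling the heuristic once it loops. Our question is whether the heuristic's own search can be made to finish, in polynomial space, merely by remembering the right nogoods.

It can, provided that the heuristic itself has polynomial memory. We describe a *guard* that does nothing until the search repeats a state. From then on it occasionally discards nogoods, and occasionally forbids a return to a dead end that has already been visited. It never selects a variable, a value or a culprit. For a deterministic heuristic with $O(n)$ bits of memory, the total space stays within Ginsberg's bound.

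Ginsberg (1993) himself suggested that detecting loops might permit more freedom. The obstacle is that a search pushed out of one loop may fall into another, and there may be exponentially many. Our main contribution is a way of dealing with all of them while keeping records on only polynomially many.

Section 2 fixes notation, and Section 3 treats a single loop. The general algorithm and the main theorem are in Section 4, followed by an example in Section 5. Section 6 shows that the dependence on the heuristic's memory is unavoidable, and Section 7 concludes. Proofs are collected in the appendix.

## 2. Preliminaries

A constraint-satisfaction problem, or CSP, has $n$ variables. Variable $i$ takes values in a nonempty set $V_i\subseteq\{0,\dots,d-1\}$, where $d\ge2$. Each constraint specifies the permitted combinations of values for a nonempty set of variables. A *partial solution* $P$ is a set of pairs $(i,v)$ giving values to distinct variables, and $\overline P$ is the set of those variables.

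**Definition 2.1** *An* explanation *for a variable $i$ is a pair $(v,S)$, where $v\in V_i$ is the* eliminated value *and $S\subseteq\overline P-\{i\}$ is the* reason. *Its* nogood *is the partial assignment $P|_S\cup\{(i,v)\}$. The explanation is* valid *if no solution extends its nogood.*

As in Ginsberg's treatment, the constraints are consulted through an *elimination mechanism* $\epsilon$. For $i\notin\overline P$, the set $\epsilon(P,i)$ consists of valid explanations for $i$. It must eliminate at least those values whose assignment would complete and violate a constraint.

A *state* of the search consists of a partial solution $P$, a set $E_i$ of explanations for each variable $i$ (at most one per value), and the strategy's *memory*, a string of $s$ bits. Initially $P$ and all the $E_i$ are empty. We treat $P$ as unordered; a strategy that needs the order of assignment keeps it in its memory. The mechanism $\epsilon$ is deterministic and may consult that memory.

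**Algorithm 2.2 (One step of unrestricted backtracking)** *Given a set $X$ of values, called the* reminder:

1. *Select a variable $i\notin\overline P$, without reference to $X$. Add to $E_i$ the explanations in $\epsilon(P,i)$, and then $(v,\overline P)$ for each $v\in X$, skipping values that are already eliminated.*

2. *(Assignment.) If some value of $i$ is not eliminated, choose such a value $v$ and add $(i,v)$ to $P$. If every variable now has a value, halt with the answer $P$.*

3. *(Backtrack.) If instead every value is eliminated, $P$ is a* dead end. *Let $C$ be the union of the reasons in $E_i$. If $C=\emptyset$, halt with failure. Otherwise choose a culprit $j\in C$ and a set $D$ with $j\in D\subseteq\overline P$. Add $(P(j),C-\{j\})$ to $E_j$. Erase the variables in $D$, and delete every explanation whose reason meets $D$. Other explanations may be deleted as well.*

A *strategy* makes all the choices in a step and updates the memory. Unless we say otherwise it is deterministic: its selection of $i$ is a function of the state, and its remaining choices are functions of the state and the updated $E_i$. A step with an empty reminder is *free*, and the *free search* takes only free steps.

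Ginsberg's Algorithm 4.3 is the free search in which $j$ is the most recently assigned member of $C$ and $D=\{j\}$. Taking $D=\overline P$ gives a restart. We allow erasure only at dead ends, since a strategy that could erase at any time might never discover a nogood at all.

Call a reminder *justified* if, for each $v\in X$, the partial solution $P\cup\{(i,v)\}$ has been a dead end earlier in the same run.

**Lemma 2.3** *If all reminders are justified, any answer with which the search halts is correct. This remains so if explanations are discarded between steps.*

Halting always ends the entire computation. A subroutine that finishes without halting will be said to *return*. We write
$$L=s+\lceil n\log_2(d+1)\rceil .$$
A *checkpoint* is a state in which every $E_i$ is empty, so there are at most $2^L$ checkpoints. Each variable-value pair has either no explanation or one of $2^{n-1}$ reasons, so there are at most $2^{L+n^2d}$ states.

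Our space bounds exclude the input and any scratch space used by the strategy or by $\epsilon$ within a single step.

## 3. A single loop

We first need to recognize a loop and stop at a standard place on it. We use Brent's (1980) cycle detection and represent each cycle by its least element, a device familiar from in-place permutation (Fich, Munro, & Poblete, 1995).

Fix an order on states, for instance the lexicographic order of their encodings. Let $F$ be a procedure that takes search steps and whose behavior is determined by the state in which it is called.

**Algorithm 3.1 (Lead$(F)$)**

1. *Call $F$ repeatedly. After each call, compare the state with the saved state, if there is one, and go to step 2 if they agree. Otherwise, if the number of calls is a power of two, save the current state in place of the old one.*

2. *Continue calling $F$ for one more circuit of the cycle, noting its least state. Then call $F$ until that state is reached, and return.*

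Saved states are used only for comparison. The search is never rewound.

**Lemma 3.2** *Let $Z$ be a set of states from each of which $F$ either halts or returns in $Z$. Started in $Z$, Lead$(F)$ halts or returns in $Z$ after at most $5|Z|$ calls to $F$. If $F$ has no fixed point in $Z$, there are at most $|Z|/2$ states in which such a call of Lead$(F)$ can return.*

Now suppose that the search keeps coming back to one state $c$. Since the strategy is deterministic, it leaves $c$ in the same way each time until a reminder tells it something new. We can therefore spread a depth-first search over its successive visits.

The record of this search is a *script* $(X_1,\dots,X_{2n})$, which lists the reminders to be given at the first $2n$ steps after leaving $c$.

**Algorithm 3.3 (Probe)** *Given a script:*

1. *Take steps, using the reminder $X_u$ at the $u$th step, until an assignment has been followed immediately by a backtrack.*

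2. *Suppose that this assignment was step $t$ and used the value $v$. Add $v$ to $X_t$, set $X_u=\emptyset$ for all $u>t$, and return.*

**Lemma 3.4** *Consider a sequence of probes that all start in the same state and share one script, initially empty. Each probe takes at most $2n$ steps, all the reminders are justified, and there are at most $(d+1)^{2n}$ probes.*

So if we probe at every visit to $c$, the search must either halt or stop coming back. The second outcome is the troublesome one. If we discard the script, the search may later drift back to $c$ and begin again. If we keep every script, we may need exponential space.

## 4. Guarded backtracking

We discard the script, and regard the whole passage from one loop to another as a single move of a higher-level process. That process is deterministic too, so its loops can be found and probed in the same way.

**Algorithm 4.1 (Guarded backtracking)** *From the initial state, call Settle$(L+1)$, where the procedures are as follows.*

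*Settle$(0)$:*

1. *Call Lead$(F)$, where $F$ takes one free step.*
2. *Empty every $E_i$ and return.*

*Settle$(l+1)$:*

1. *Call Settle$(l)$.*
2. *Call Lead$($Escape$(l))$ and return.*

*Escape$(l)$:*

1. *Let $c$ be the current state, and create an empty script.*
2. *Probe with this script, and then call Settle$(l)$.*
3. *If the current state is $c$, go to step 2. Otherwise discard the script and return.*

**Theorem 4.2** *For every CSP, elimination mechanism and deterministic strategy with $s$ bits of memory:*

1. *Guarded backtracking halts, after at most $2^{O(L^2+n^2d)}$ steps.*
2. *All its reminders are justified. It finds a solution if there is one, and reports failure otherwise.*
3. *It stores $O(ndL)$ nogoods and uses $O(L(L+nd))$ bits in all.*
4. *It agrees with the free search at least until that search repeats a state. In particular, if the free search halts, the two take exactly the same steps.*

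Ginsberg's theorem identifies one family of strategies for which the guard never has to act. By part 4, guarded backtracking reproduces their runs exactly. Parts 1 to 3 extend termination, completeness and polynomial space to every deterministic strategy with polynomial memory.

The original space bound counts $O(n^2d)$ list entries, which we may regard as words of $O(\log nd)$ bits. If $s=O(n)$, part 3 gives $O(n^2d\log d)$ bits, which is within that bound. If $s=O(n\log n)$, enough for the order of assignment and a small counter for each variable, it gives $O(n^2(d+\log n))$ words.

Ginsberg's theorem also contains an informal comparison with backjumping. We claim no such comparison beyond what part 4 preserves. Baker (1994) showed that dynamic backtracking itself can be exponentially slower than simpler methods.

A strategy driven by a pseudorandom generator is covered by the theorem, with the generator's state counted in $s$. True randomness requires only a small change. Call a strategy *randomized* if its choices are drawn from fixed distributions that depend only on the information available to a deterministic strategy.

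**Corollary 4.3** *There is a guard under which every randomized strategy with $s$ bits of memory halts with probability 1, in finite expected time. Its reminders are always justified, its answers are always correct, and it uses $O(L(L+nd+n\log n))$ bits.*

## 5. An example

We use the problem with which Ginsberg illustrates looping. There are three Boolean variables $x$, $y$ and $z$, and no solution. The mechanism reports nothing until $z$ is selected, when it eliminates both values with reason $\{x,y\}$.

Our strategy selects the first unassigned variable in the order $x,y,z$, prefers the value 0, and always erases just the *oldest* culprit. Its memory holds only the order of assignment. Writing each dead end as the values of $x$ and $y$, the free search visits
$$00,\ 10,\ 11,\ 01,\ 00,\ \dots$$
forever.

Order the states so that those with $P=\{(x,0)\}$ come first. Then Settle$(0)$ returns at the checkpoint $c$ with this partial solution, and Escape$(0)$ proceeds as follows.

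| probe | $X_1$ before | steps of the probe | script update | subsequent free search |
|---|---|---|---|---|
| 1 | $\emptyset$ | $y=0$; dead end | $X_1=\{0\}$ | same loop; stopped at $c$ |
| 2 | $\{0\}$ | $y=1$; dead end | $X_1=\{0,1\}$ | reversed loop; stopped at $c$ |
| 3 | $\{0,1\}$ | dead end; $x=1$; $y=0$; dead end | $X_3=\{0\}$ | halts |

At the start of the third probe, both values of $y$ are eliminated with reason $\{x\}$. The backtrack therefore eliminates $x=0$ with an empty reason. Given this fact, the free search goes on to eliminate both values of $y$ with empty reasons, and reports failure. The oldest culprit was erased at every backtrack.

One script was enough here because both loops led to the same checkpoint. The higher levels are needed when they do not.

## 6. How many nogoods are needed

It may seem odd that the guard's storage should depend on the strategy's. We now show that it must, even for strategies that erase only one variable at a time.

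A set $\Gamma$ of nogoods *excludes* the total assignments that extend one of its members. A nogood *follows from* $\Gamma$ if all its total extensions are excluded.

**Definition 6.1** *A* guard of capacity $r$ *supplies the reminders in Algorithm 2.2 and may discard explanations between steps. Between steps it has a set $\Gamma$ of at most $r$ nogoods, initially empty, which includes those of the current explanations. It obeys two rules:*

1. *A value $v$ may appear in a reminder only if $P\cup\{(i,v)\}$ follows from $\Gamma$.*
2. *Every member of $\Gamma$ after a step must follow from the previous $\Gamma$ together with the nogoods supplied by $\epsilon$ during the step.*

Such a guard may be randomized, may know the strategy and its state, and may use unlimited computation in deciding what to keep. Algorithm 4.1 is a guard of capacity $O(ndL)$, with $\Gamma$ consisting of the nogoods in the explanations and scripts.

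**Theorem 6.2** *Let $r\ge2$ and $q$ be integers with $2^q\ge160r+162$. There are a satisfiable Boolean CSP with $n=4q+1$ variables, an elimination mechanism, and a deterministic strategy with $O(r\log r)$ bits of memory, such that the search never halts under any guard of capacity $r$. The strategy erases exactly one variable at each dead end.*

For Boolean problems with $n\le s\le2^{(n-1)/4}$, the capacity needed to handle all $s$-bit strategies therefore lies between $\Omega(s/\log s)$ and $O(ns)$. These bounds differ by a factor of $O(n^2)$. If the strategy's memory is not bounded at all, exponential capacity is necessary.

## 7. Summary

### 7.1 Why it works

Earlier polynomial-space termination proofs use an order on the variables to protect certain nogoods from deletion. Here that role is played by repetition. A script is useful for as long as the search can be brought back to the checkpoint at which it begins, and the lower levels of the guard supply the means of bringing it back.

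When they fail to do so, the script is lost, but we have a reproducible way of moving from one checkpoint to a *different* one. Any cycle of such moves contains at least two checkpoints and is represented by only one. Each level thus halves the number of places at which the search can be stuck, much as a round of Borůvka's spanning-tree algorithm halves the number of components. After $L+1$ levels there are none.

### 7.2 Future work

Our bound on the number of steps is much larger than the roughly $d^n$ of exhaustive search. The guard adds steps only to runs that would otherwise never end, but we do not know whether $2^{O(L)}$ steps can be achieved in polynomial space without overruling the strategy. Nor have we shown that the cost is additive over independent subproblems, or tested the method experimentally. The polynomial gap in Section 6 also remains open.

## A. Proofs

**Lemma 2.3** *With justified reminders, any answer is correct.*

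**Proof.** We show by induction that every explanation is valid and that no dead end extends to a solution.

Explanations from $\epsilon$ are valid by assumption. Those from reminders are valid because their nogoods are earlier dead ends. An explanation stays valid while it is kept, since it is deleted as soon as a variable in its reason is erased.

At a dead end, every value of $i$ has a valid explanation with its reason inside $C$. Hence no solution extends $P|_C$, and the new explanation for $j$ is valid. If $C=\emptyset$, there is no solution.

Finally, $P$ always satisfies every constraint whose variables it assigns, since $\epsilon$ is consulted before each assignment. A total $P$ is therefore a solution. □

**Lemma 3.2** *Started in $Z$, Lead$(F)$ makes at most $5|Z|$ calls. If $F$ has no fixed point in $Z$, it can return in at most $|Z|/2$ states.*

**Proof.** Let $N=|Z|$, and let $2^k<2N$ be the least power of two that is at least $N$. Unless the search has halted or a match has already occurred, the state saved after call $2^k$ lies on a cycle of $F$ of length at most $N$. It recurs within $N$ further calls, before it can be replaced. Step 1 therefore makes fewer than $3N$ calls, and step 2 makes at most $2N$.

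A match can occur only on a cycle, so the state returned is the least state of a cycle in $Z$. Distinct cycles are disjoint, and without fixed points each has at least two states. □

**Lemma 3.4** *Probes from one state with one script have at most $2n$ steps, give justified reminders, and number at most $(d+1)^{2n}$.*

**Proof.** A probe consists of some backtracks, then some assignments, and then one final step that ends the probe or halts. Each backtrack shrinks $P$ and each assignment enlarges it. Since $|P|\le n-1$ until the search halts, each of the first two stretches has at most $n-1$ steps.

Let $P_u$ and $i_u$ be the partial solution and selected variable at step $u$ of a probe. We claim that whenever $v\in X_u$ at the start of a probe, the probe reaches step $u$ and $P_u\cup\{(i_u,v)\}$ is an earlier dead end. This is vacuous for the first probe.

Suppose that it holds for a probe that ends by adding $v$ to $X_t$. The next probe starts in the same state with the same $X_1,\dots,X_{t-1}$, so its first $t-1$ steps are the same. It also has the same $P_t$ and $i_t$, because selection does not depend on the reminder. The claim therefore persists for the old members of $X_1,\dots,X_t$. For the new member, $P_t\cup\{(i_t,v)\}$ is the dead end that was met at step $t+1$. The later sets are empty. This proves the claim, so all reminders are justified.

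The value $v$ was not previously in $X_t$, since it was assigned at step $t$. Each completed probe thus strictly increases the vector $(|X_1|,\dots,|X_{2n}|)$ in the lexicographic order on $\{0,\dots,d\}^{2n}$. This bounds the number of probes. □

**Theorem 4.2** *For a deterministic strategy with $s$ bits of memory, guarded backtracking halts with a correct answer within the stated bounds, and agrees with the free search until a state repeats.*

**Proof.** Every call of Settle or Escape initializes its own records. Its behavior is therefore determined by its level and the search state in which it is called, as Algorithm 3.1 requires.

**Termination** Let $Z_l$ be the set of states in which Settle$(l)$ can return, taken over all starting states. We prove by induction that Settle$(l)$ always halts or returns, that $Z_l$ consists of checkpoints, and that
$$|Z_l|\le2^{L-l}. \tag{1}$$

For $l=0$, apply Lemma 3.2 to the set of all states. The final step of Settle$(0)$ produces a checkpoint, and there are at most $2^L$ of these.

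Assume the claim for $l$, and consider Escape$(l)$ called in a state $c\in Z_l$. All the probes that use its script start at $c$, and the intervening calls of Settle$(l)$ do not touch that script. By Lemma 3.4 there are at most $(d+1)^{2n}\le2^{2L}$ such probes, so Escape$(l)$ halts or returns.

If it returns, it does so just after a call of Settle$(l)$, and in a state other than $c$. That state lies in $Z_l-\{c\}$. Thus Escape$(l)$ satisfies the hypotheses of Lemma 3.2 on $Z_l$ and has no fixed point there.

The first step of Settle$(l+1)$ halts or brings the search into $Z_l$. The lemma now shows that Settle$(l+1)$ halts or returns, that $Z_{l+1}\subseteq Z_l$, and that $|Z_{l+1}|\le|Z_l|/2$. This completes the induction.

By (1), $Z_{L+1}$ is empty. Hence Settle$(L+1)$ halts, whatever its starting state.

**Time** Settle$(0)$ takes at most $T_0=5\cdot2^{L+n^2d}$ steps. If Settle$(l)$ takes at most $T_l$ steps, where $T_l\ge2n$, then Settle$(l+1)$ takes at most
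$$T_l+5\cdot2^L\cdot2^{2L}(2n+T_l)\le11\cdot2^{3L}\,T_l .$$
The total is therefore at most
$$T=5\cdot2^{L+n^2d}\,(11\cdot2^{3L})^{L+1}=2^{O(L^2+n^2d)}. \tag{2}$$

**Completeness** Nonempty reminders occur only in probes, and are justified by Lemma 3.4. By Lemma 2.3, the answer is correct.

**Space** At most one call of each procedure is active at each level. Above level 0, Lead stores two checkpoints and a counter, in $O(L)$ bits. Escape stores one checkpoint and a script of $2nd$ bits.

The search state and the records of Lead at level 0 take $O(L+n^2d)$ bits, with reasons stored as bit vectors. Since $L\ge n$, the total is $O(L(L+nd))$. Each of the at most $L+1$ scripts represents at most $2nd$ nogoods, and a state holds at most $nd$.

**Agreement** The first search steps are taken inside the initial call of Settle$(0)$. They are all free, and this call cannot return before a state has repeated. A deterministic free search that halts never repeats a state. □

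**Corollary 4.3** *A randomized strategy with $s$ bits of memory can be guarded so as to halt correctly with probability 1, in finite expected time and $O(L(L+nd+n\log n))$ bits.*

**Proof.** We modify Algorithm 4.1 in two ways.

First, when a probe updates $X_t$, we record with the script the pairs $(P_u,i_u)$ of that probe for $u\le t$. These partial solutions first shrink and then grow. It is enough to store $P_1$, the step at which each variable is erased, the selected variables and the assigned values, in $O(n\log nd)$ bits.

Before giving a nonempty reminder $X_u$, we check that the current partial solution and selected variable are the recorded ones. If they are not, we finish the step with an empty reminder and *start over*: we discard all the guard's records and call Settle$(L+1)$ from the current state. With these checks, $P_u\cup\{(i_u,v)\}$ remains an earlier dead end for every $v\in X_u$. All reminders are therefore justified, and Lemma 2.3 applies.

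Second, we also start over in three further cases:

- $T$ steps have passed since the last start, where $T$ is given by (2).
- A call of Lead would make more than $5\cdot2^L$ calls, or more than $T_0$ at level 0.
- Settle$(L+1)$ returns.

The step counter takes $O(L^2+n^2d)$ bits, so the space is as claimed.

Now form a deterministic strategy $\sigma$ by fixing one outcome of positive probability in each situation. There are finitely many situations, so all these outcomes have probability at least some $p>0$. Regard each step as two draws, one for the selection and one for the remaining choices.

After any start, the randomized strategy agrees with $\sigma$ for $T$ steps, or until it halts, with conditional probability at least $p^{2T}$. In that event no check fails, and the search halts within $T$ steps by the proof of Theorem 4.2. The expected number of steps is thus at most $Tp^{-2T}$. □

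For the lower bound we use a theorem about *First-Fit* coloring, which takes the vertices of a graph in some order and gives each the least color not already used on a neighbor. Kierstead (1988) proved that on an interval graph whose largest clique has size $\omega$, First-Fit uses at most $40\omega$ colors, whatever the order.

We apply this to the following process. There are $J+1$ distinct *keys*, one in hand and one in each of the slots $0,\dots,J-1$. In round $t$, the key $\tau_t$ in hand receives an integer *score* $j_t\ge0$. If $j_t<J$, it is then exchanged with the key in slot $j_t$.

**Lemma A.1** *Consider rounds $1,\dots,t^*$, in which every score except possibly the last is below $J$. Suppose that there are sets $W_1,\dots,W_{t^*}$ of key-score pairs such that:*

1. *$W_1=\emptyset$ and $W_{t+1}\subseteq W_t\cup\{(\tau_t,j_t)\}$;*
2. *at most $r$ distinct keys occur in each $W_t$;*
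3. *$(\tau_t,j)\in W_t$ whenever $0\le j<j_t$.*

*Then $j_{t^*}<80(r+1)$.*

**Proof.** Say that a key is *held* at $w$ if it occurs in $W_w$. *Link* round $u$ to the next round $t$ with the same key, provided that this key is held at every $w$ with $u<w\le t$. The links divide the rounds into *chains*.

If $j<j_t$, then the chain of $t$ contains an earlier round of score $j$. To see this, take the last $u<t$ with $(\tau_t,j)\notin W_u$. By conditions 1 and 3, $(\tau_u,j_u)=(\tau_t,j)$ and the key is held throughout $(u,t]$. So $u$ and $t$ lie in one chain.

We now label some closed real intervals. A link from $u$ to $t$ gives the interval $[u,t]$, labeled $j_u$. A chain with first round $u$ and last round $t$ gives its *span* $[u,t]$, labeled $j_t$. Let $U_j$ be the union of the intervals labeled $j$. Every round of score $j$ lies in $U_j$, and every connected component of $U_j$ contains such a round.

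Let $Q$ be a component of $U_j$. We claim that it meets $U_{j'}$ for every $j'<j$. Take the last round $t\in Q$ of score $j$, and suppose that it were linked to a later round $t'$. Then $[t,t']\subseteq Q$. The key $\tau_t$ enters slot $j$ in round $t$ and is in hand in round $t'$, so some round strictly between them has score $j$. This contradicts the choice of $t$.

Hence $t$ ends its chain, whose span is labeled $j$ and lies in $Q$. That chain contains a round of each smaller score, which proves the claim.

Form the interval graph of the components of all the $U_j$, and present them to First-Fit in order of increasing label, with colors numbered from 0. Components with the same label are disjoint. By the claim, each component receives its label as its color, so at least $j_{t^*}+1$ colors are used.

It remains to bound the size of a clique. The intervals of a clique share an integer point $w$ and have different labels. Any chain whose span contains $w$ either begins at $w$ or has its key held at $w$. Chains with the same key have disjoint spans, so at most $r$ of these chains begin before $w$. At most one begins at $w$.

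Each such chain contributes its span and at most one link containing $w$. The only exception is a chain having $w$ as an interior round; it contributes one extra link, but then no chain begins at $w$. Thus $\omega\le2r+2$, and Kierstead's theorem gives $j_{t^*}+1\le80(r+1)$. □

**Theorem 6.2** *If $2^q\ge160r+162$, a single-culprit strategy with $O(r\log r)$ bits of memory defeats every guard of capacity $r$ on a satisfiable CSP with $4q+1$ Boolean variables.*

**Proof.** We describe the problem and the strategy, and then show that the conditions of Lemma A.1 hold.

**The problem** There is a variable $z$, and there are two *registers* $A$ and $B$ of $2q$ variables each. The first $q$ bits of a register are its key. The other $q$ are a counter, most significant bit first. Call a key even or odd according to the number of ones in it.

For each register $R$ there is a constraint on $R\cup\{z\}$, satisfied exactly when the key of $R$ is odd. This CSP is satisfiable. The mechanism eliminates just the values that would complete and violate a constraint, always with reason $\overline P$.

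**The strategy** Put $J=80(r+1)$, so that $J+1\le2^{q-1}$. For each register, the strategy keeps its own arrangement of the first $J+1$ even keys in a hand and $J$ slots. It plays rounds for $A$ and $B$ alternately. A round for $R$, with $R'$ the other register, has two stages.

- *Fill.* Assign the key in hand to the key variables of $R$. Then assign the counter variables in order, preferring 0. At a dead end, erase the last assigned counter variable. When $R$ is full, take its counter as the score and make the corresponding exchange in memory.
- *Clear.* Select $z$ repeatedly, obtaining a dead end each time. Erase the assigned variables of $R'$ one by one. When none remain, erase the first key variable of $R$, ending the round.

In any situation not covered here, the strategy makes some fixed legal choice, with $D=\{j\}$ if it backtracks. Its memory consists of the two arrangements and the name of the active register, or $O(r\log r)$ bits.

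We prove by induction that every round follows this description, that every score is below $J$, and that each round for $R$ begins in the following situation:

(∗) The variables of $R\cup\{z\}$ are unassigned and have no explanations, and the first key variable of $R'$ is unassigned.

Condition (∗) holds initially. Assume that it holds for the current round and that the assertions hold for all earlier rounds.

**What the guard knows** Let $W^R$ be the set of pairs $(\tau,j)$ such that $\Gamma$ excludes some total assignment having key $\tau$ and counter $j$ in $R$, and an odd key in $R'$.

By rule 2 of Definition 6.1, any newly excluded assignment extends a nogood supplied by $\epsilon$. Such nogoods arise only during a clear stage, and contain the whole active register with its even key. So $W^R$ can gain an element only during a clear stage for $R$, and that element is the current content of $R$. In particular, all pairs in $W^R$ have even keys and counters below $J$.

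Suppose that $\gamma\in\Gamma$ excludes an assignment witnessing $(\tau,j)\in W^R$. Then $\gamma$ must fix every key variable of $R$, since otherwise flipping one would put an odd key in $W^R$. Hence $\gamma$ determines $\tau$, and at most $r$ keys occur in $W^R$.

Number the rounds for $R$, and let $W_t$ be $W^R$ at the start of round $t$. We have established conditions 1 and 2 of Lemma A.1 up to the current round $t$.

**The fill stage** Consider any explanation created during this stage. We claim that every completion of the $R$-part of its nogood lies in $W_t$. For a reminder this follows from rule 1, because $R'$ can be completed with an odd key and $W^R$ does not grow during the stage. For a backtrack it follows inductively from the two explanations at the dead end.

No pair in $W_t$ has the counter $2^q-1$. Consequently no value of a key variable is eliminated, and neither is the value 1 of the first counter variable. Dead ends can occur only at later counter variables.

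By (∗), the explanations for such a variable were created during this stage. They were created when the assigned part of $R$ consisted of exactly the variables preceding it, and their reasons contain all the variables then assigned. Thus $C=\overline P\ne\emptyset$, and the prescribed culprit is legal.

If the stage never ends, the search never halts and we are done. Suppose that it ends with score $j_t$. Each 1 in the counter was chosen because 0 had been eliminated, given the preceding bits. Every $j<j_t$ first differs from $j_t$ at such a position, so $(\tau_t,j)\in W_t$. This is condition 3, and Lemma A.1 gives $j_t<J$.

**The clear stage** The register $R$ is now full and has an even key. Each selection of $z$ therefore gives a dead end with $C=\overline P$, and the prescribed erasure is legal. That erasure also deletes both explanations for $z$.

It remains to check (∗) for the next round. An explanation for a variable of $R'$ was created either in the preceding round or in the present clear stage. In the first case its reason contains a key variable of $R'$; in the second it contains all of $R$. Both kinds have been deleted by the end of the stage. The remaining parts of (∗) hold by construction.

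This completes the induction. The variable $z$ is never assigned and $C$ is never empty, so the search never halts. □
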